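# The Price of the Taylor Bound in Local Modelling

Claude

*Autonomous unpublished manuscript*

## Abstract

The weights of a local function estimate can be chosen by minimizing a Taylor-expansion bound on the mean square error, which is a quadratic program (QP). This paper determines how much can be lost by minimizing the bound instead of the true worst-case error. We consider functions of $d$ variables with a Lipschitz gradient, observed with equal noise variances at $N$ arbitrary fixed points, and we sum the errors over these points. For fixed $d$, the largest possible ratio between the error of the QP estimator and the sum of the linear minimax risks is shown to be
$$\Big(\frac{2d-1}{4}+o(1)\Big)\frac{\log N}{\log\log N}.$$
The upper bound holds for the error guarantee delivered by the QP, and the lower bound holds already for the variance of the estimator. Moving the point of expansion gives a QP of the same size, for which the ratio is at most a constant times $d$.

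## 1 Introduction: Optimizing a Bound

A local model estimates a function value by a weighted sum of nearby observations. Roll, Nazin and Ljung [1] proposed to choose the weights without a kernel or a bandwidth. They bound the mean square error (MSE) by a Taylor expansion around the point of interest, and minimize the bound by quadratic programming. The method, later called *direct weight optimization* [2], gives an error guarantee for any finite set of observation points, and is intended in particular for unevenly distributed data.

As is pointed out in [1, Section 3], the resulting weights need not minimize the worst-case MSE. The experiments mentioned there mostly showed a gap of a few percent. This leaves a question:

- How large can the gap be when nothing is assumed about the observation points?

At a single observation point, the gap can grow as a power of the number $N$ of observations. We show that it is much smaller for the fitted model as a whole, though still unbounded. With equal noise variances and errors summed over the observation points, the worst-case ratio in dimension $d$ is asymptotic to $\frac{2d-1}{4}\log N/\log\log N$. The worst designs consist of clusters of geometrically growing size. On these the QP estimator does almost no smoothing between clusters, although a model with few parameters would fit them all.

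Section 2 states the problem and reviews earlier work. Section 3 gives the main theorem and some basic tools. The upper bound is proved in Section 4, and an example attaining it is constructed in Section 5. Section 6 contains extensions, including a modified QP with a bounded ratio, and Section 7 concludes.

## 2 The QP Approach and the Linear Minimax Risk

Let $X=(x_1,\dots,x_N)$ be a deterministic design in $\mathbf R^d$, with repetitions allowed, and let
$$y_k=f(x_k)+e_k. \tag{1}$$
The $e_k$ are independent, with mean zero and variance $\sigma^2$. The function $f$ belongs to the class $\mathcal F_L$ defined by $|\nabla f(x)-\nabla f(x')|\le L|x-x'|$, where $|\cdot|$ is the Euclidean norm. The *linear minimax risk* at $x_0$ is
$$\inf_{\alpha}\ \sup_{f\in\mathcal F_L}E\Big(\sum_k\alpha_ky_k-f(x_0)\Big)^2. \tag{2}$$
If the weights satisfy
$$\sum_k\alpha_k=1,\qquad \sum_k\alpha_k(x_k-x_0)=0, \tag{3}$$
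then the MSE over $\mathcal F_L$ is at most
$$\frac{L^2}{4}\Big(\sum_k|\alpha_k|\,|x_k-x_0|^2\Big)^2+\sigma^2\sum_k\alpha_k^2. \tag{4}$$
The *QP estimator* [1, 2] uses the unique minimizer of (4) subject to (3). If $n\ge1$ observations are taken at $x_0$ itself, their average is feasible, so the minimum is at most $\sigma^2/n$.

Rescaling $x$ and $y$ does not affect ratios of risks. From now on we take $L=2$ and $\sigma=1$.

Criteria of the form (4) go back to Legostaeva and Shiryaev [3] and Sacks and Ylvisaker [4]. They give the linear minimax estimator over the larger *Taylor class*, in which only the remainder at $x_0$ is restricted. For asymptotically regular designs, the two classes differ by constant factors in risk; see Armstrong and Kolesár [5] and Gao [6]. Imbens and Wager [7] compute exact minimax weights numerically, and observe that the Taylor class can give substantially longer confidence intervals. Gaïffas [8] obtains minimax rates for degenerate design densities under conditions such as regular variation. We know of no earlier work that determines the worst-case gap over all designs.

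The source of the gap can be seen with three locations on the line. Let $K\ge2$ be an integer and $\delta^2=8/K$. Take one observation at $x_0=\delta$, and $K^4$ observations at each of $0$ and $\delta/K$.

Extrapolating the line through the two cluster means gives bias at most $\delta^2$ and variance at most $2/K^2$. Hence (2) is at most $66/K^2$. These weights have large positive and negative parts whose biases nearly cancel, and (4) ignores the cancellation.

For the QP weights, (4) is at most $1$, so the absolute weights at $\delta/K$ sum to at most $4/\delta^2=K/2$. Since $\sum_k\alpha_kx_k=\delta$, the single observation at $x_0$ gets weight at least $1/2$. The variance is therefore at least $1/4$, which exceeds (2) by a factor of order at least $\sqrt N$.

The remaining question is whether this can happen at many design points at once.

## 3 The Worst-Case Loss

For $x_0=x_i$, let $R_i$ be the risk (2), $U_i$ the minimum of (4), and $V_i$ the variance of the QP estimator. Put
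$$R(X)=\sum_{i=1}^NR_i,\qquad U(X)=\sum_{i=1}^NU_i,\qquad V(X)=\sum_{i=1}^NV_i,\qquad \Lambda=\frac{\log N}{\log\log N}.$$
For every $f\in\mathcal F_L$, the total MSE of the QP estimator over the design points lies between $V(X)$ and $U(X)$.

**Theorem 3.1** *Fix $d\ge1$. As $N\to\infty$,*
$$\sup_X\frac{U(X)}{R(X)}=\Big(\frac{2d-1}{4}+o(1)\Big)\Lambda,\qquad \sup_X\frac{V(X)}{R(X)}=\Big(\frac{2d-1}{4}+o(1)\Big)\Lambda, \tag{5}$$
*where the suprema are over all designs of $N$ points in $\mathbf R^d$. The same holds if the designs are restricted to any fixed cube.*

**Remark.** The second statement shows that the loss is a property of the estimates themselves. On the worst designs it occurs for every function, including $f=0$.

Since $V(X)\le U(X)$, it suffices to bound $U/R$ from above and $V/R$ from below. We first give three lemmas. Throughout, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. Design points are counted with multiplicity.

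The first lemma bounds $U_i$ by using least squares weights as a feasible point. Let $A$ be a set of indices, and let $0<w_k\le1$ for $k\in A$. Choose orthonormal coordinates on the affine hull of the points of $A$, which has dimension $d'\le d$. In these coordinates put
$$\varphi_k=\binom{1}{x_k},\qquad M=\sum_{k\in A}w_k\varphi_k\varphi_k^T,\qquad \lambda_i=\varphi_i^TM^{-1}\varphi_i.$$
The *leverages* $\lambda_i$ satisfy $\sum_{i\in A}w_i\lambda_i=d'+1$.

**Lemma 3.2** *For $i\in A$,*
$$U_i\le\lambda_i\Big(1+\sum_{k\in A}w_k|x_k-x_i|^4\Big). \tag{6}$$
*In particular,*
$$\sum_{i\in A}U_i\le(d+1)\big(1+|A|(\operatorname{diam}A)^4\big). \tag{7}$$

*Proof:* Take $\alpha_k=w_k\varphi_k^TM^{-1}\varphi_i$ on $A$ and $\alpha_k=0$ elsewhere. These weights satisfy (3), and $\sum\alpha_k^2\le\sum\alpha_k^2/w_k=\lambda_i$. The Cauchy–Schwarz inequality applied to the first term of (4) gives (6). For (7), take $w_k=1$ and sum over $i$. ∎

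The second lemma bounds $R_i$ from below by test functions, as in [9]. Define the *spread* of $A$ by $\operatorname{spr}A=\sum_{k\in A}|x_k-\bar x|^2$, where $\bar x$ is the mean of its points.

**Lemma 3.3**

*(a) For every $f\in\mathcal F_L$, we have $R_i\ge f(x_i)^2/\big(1+\sum_kf(x_k)^2\big)$.*

*(b) If the points of $A$ lie within distance $\rho/2$ of a point $z$, then*
$$\sum_{i:\,|x_i-z|<\rho}R_i\ge\frac{2\kappa}{1+\kappa},\qquad \kappa=c\rho^2\operatorname{spr}A.$$

*Proof:* For any weights, the Cauchy–Schwarz inequality gives
$$f(x_i)^2\le\Big[\Big(f(x_i)-\sum_k\alpha_kf(x_k)\Big)^2+\sum_k\alpha_k^2\Big]\Big[1+\sum_kf(x_k)^2\Big].$$
The first bracket is the MSE at $f$, which proves (a).

For (b), choose a unit vector $u$ with $\sum_A\langle u,x_k-\bar x\rangle^2\ge(\operatorname{spr}A)/d$. Fix a smooth function $\chi$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. Put
$$F(x)=c_0\,\chi\Big(\frac{x-z}{\rho}\Big)\binom{\rho^2}{\rho\langle u,x-\bar x\rangle}.$$
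If $c_0=c_0(d)$ is small enough, then $a^TF\in\mathcal F_L$ for every unit vector $a\in\mathbf R^2$.

Let $\Gamma=\sum_kF(x_k)F(x_k)^T$. The part of this sum over $A$ is a diagonal matrix, and $\operatorname{spr}A\le|A|\rho^2$. Hence $\Gamma\succeq\kappa I$ with $\kappa=c_0^2\rho^2(\operatorname{spr}A)/d$. By (a),
$$R_i\ge\max_{|a|=1}\frac{(a^TF(x_i))^2}{a^T(I+\Gamma)a}=F(x_i)^T(I+\Gamma)^{-1}F(x_i).$$
Summing over the ball gives $\operatorname{tr}\Gamma(I+\Gamma)^{-1}\ge2\kappa/(1+\kappa)$. ∎

The third lemma describes the geometry of a design. Let $\nu_i(r)$ be the number of design points in the closed ball of radius $r$ around $x_i$, and define
$$h_i=\min\{r>0: r^4\nu_i(r)\ge1\},\qquad H_A=\sum_{i\in A}h_i^4,\qquad H=\sum_{i=1}^Nh_i^4. \tag{8}$$
This is a design-adaptive bandwidth of the kind used in [8, 10]. It satisfies $N^{-1/4}\le h_i\le1$.

Go through the points in order of increasing $h_i$, and accept $x_i$ as an *anchor* unless an earlier anchor lies within distance $2h_i$ of it. Let $Z$ be the set of anchors. Every $x_i$ is then within distance $2h_i$ of $Z$. This selection and the counting argument in (b) below are borrowed from facility location [11, 12].

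**Lemma 3.4**

*(a) $H\le17R(X)$.*

*(b) $|Z|\le16H$.*

*(c) A ball of radius $6\rho$ contains at most $C\rho^{-4}$ design points with $h_i>\rho$.*

*Proof:* (a) The function $f(x)=\frac14h_i^2(1-|x-x_i|^2/h_i^2)_+^2$ belongs to $\mathcal F_L$ and is nonzero at no more than $h_i^{-4}$ design points. Lemma 3.3(a) gives $R_i\ge h_i^4/17$.

(b) The closed balls of radius $h_i$ around the anchors $x_i$ are disjoint. Suppose that such a ball contains a point $x_k$ with $h_k<h_i/2$. Then an anchor accepted before $x_i$ lies within $2h_k$ of $x_k$, and hence within $2h_i$ of $x_i$. This is impossible. Thus the ball contains at least $h_i^{-4}$ points, all with $h_k\ge h_i/2$, and it contributes at least $1/16$ to $H$.

(c) Cover the ball by $C$ sets of diameter at most $\rho$. If one of these contains a point with $h_i>\rho$, it contains at most $\nu_i(\rho)<\rho^{-4}$ design points. ∎

## 4 An Upper Bound for All Designs

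Fix an integer $Q\ge2$, and put
$$\varepsilon=1/Q,\qquad G=(\log N)^{1-\varepsilon},\qquad \delta_j=N^{-\varepsilon j/4}.$$
In this section $N$ is large in terms of $d$ and $\varepsilon$ only, and $C_\varepsilon$ denotes constants that may depend on both.

We first divide the design into groups. Choose successively $Z_{-1}\subset Z_0\subset\dots\subset Z_{Q+1}$, where $Z_j$ is a maximal subset of $Z$ with all mutual distances larger than $\delta_j$. Every anchor is within $\delta_j$ of $Z_j$.

Each index $i$ has $h_i\in(\delta_{j+1},\delta_j]$ for exactly one $j\in\{0,\dots,Q\}$. Assign it to a point $z\in Z_{j+1}$ with
$$|x_i-z|\le2h_i+\delta_{j+1}\le3h_i. \tag{9}$$
A *group* consists of all indices with the same pair $(j,z)$. There are at most $(Q+1)|Z|$ groups. Applying Lemma 3.4(c) to the points with $h_i\in(\rho,2\rho]$, for $\rho=\delta_{j+1},2\delta_{j+1},4\delta_{j+1},\dots$, shows that every group $A$ satisfies
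$$\operatorname{diam}A\le6\delta_j,\qquad |A|\le C\delta_{j+1}^{-4}=CN^\varepsilon\delta_j^{-4}. \tag{10}$$

Within a group, renumber the points as $x_1,\dots,x_n$, so that $x_1,x_2$ are a farthest pair, $x_3,x_4$ are a farthest pair of the remaining points, and so on. Let $r_i=\operatorname{diam}\{x_i,\dots,x_n\}$. This sequence is nonincreasing, $r_n=0$, and $r_i=|x_i-x_{i+1}|$ for odd $i<n$. Together with (9), this gives
$$|x_k-x_i|^4\le r_k^4+r_i^4,\qquad b:=\sum_{i=1}^nr_i^4\le CH_A. \tag{11}$$

Let $m_0=\lceil\delta_j^{-4}\rceil$, so that $m_0\le2\delta_j^{-4}$. Call the group *active* if
$$i\,r_i^4>N^{-\varepsilon^2} \tag{12}$$
for some $i>m_0$. In that case let $m_1$ be the largest such $i$. Otherwise let $m_1=m_0$.

**Lemma 4.1** *Every group satisfies*
$$\sum_{i\in A}U_i\le\big(d-\tfrac12+C\varepsilon\big)\,\varepsilon\Lambda\,\mathbf 1\{A\text{ active}\}+C\varepsilon\Lambda H_A+C_\varepsilon. \tag{13}$$
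*An active group also satisfies $\operatorname{spr}A\ge\frac14\delta_j^{-2}N^{-\varepsilon^2/2}$.*

*Proof:* **Step 1: the first and last indices.** By (7) and (10), the indices $i\le m_0$ contribute at most $C$.

Divide the indices $i>m_1$ into consecutive blocks of the form $a\le i<aN^{\varepsilon^2}$. There are at most $1+\varepsilon^{-2}$ blocks. Such a block has diameter at most $r_a$, and (12) fails at $a$. By (7), it contributes at most $2(d+1)$.

This proves (13) for inactive groups. It remains to treat $m_0<i\le m_1$ in an active group.

**Step 2: a determinant identity.** For real $t\ge1$, use the weights
$$w_k(t)=\min\{1,(t/k)^{1+\varepsilon}\},\qquad k=1,\dots,n.$$
Their sum satisfies
$$W(t):=\sum_kw_k(t)\le t+1+t/\varepsilon\le2t/\varepsilon. \tag{14}$$
Let $M(t)$ and $\lambda_i(t)$ be the corresponding matrix and leverages. The matrix is nondecreasing in $t$, so the leverages are nonincreasing. For noninteger $t$,
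$$t\frac{d}{dt}\log\det M(t)=(1+\varepsilon)\sum_{k>t}w_k(t)\lambda_k(t)=(1+\varepsilon)\Big(d'+1-\sum_{k\le t}\lambda_k(t)\Big).$$
This is a weighted variant of the log-determinant argument for recursive least squares [13].

We shall estimate $f(x_i)$ with $t=Gi$, and write $\lambda_i^*=\lambda_i(Gi)$. For $i\le t\le Gi$, the last sum above contains the term $\lambda_i(t)\ge\lambda_i^*$. Integrating with respect to $dt/t$ over $[m_0,Gm_1]$ therefore gives
$$\log G\sum_{m_0<i\le m_1}\lambda_i^*\le(d+1)\log\frac{Gm_1}{m_0}-\frac1{1+\varepsilon}\log\frac{\det M(Gm_1)}{\det M(m_0)}. \tag{15}$$

**Step 3: growth of the determinant.** We have $\det M(t)=W(t)\det S(t)$, where the weighted scatter matrix $S(t)$ is defined by
$$u^TS(t)u=\min_{a\in\mathbf R}\sum_kw_k(t)(\langle u,x_k\rangle-a)^2.$$
Since the group is active, $d'\ge1$. The matrix $S(t)$ is positive definite and nondecreasing. Thus all eigenvalues of $S(m_0)^{-1}S(Gm_1)$ are at least $1$, and the largest is at least the ratio of the traces. It follows that
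$$\frac{\det M(Gm_1)}{\det M(m_0)}\ge\frac{W(Gm_1)}{W(m_0)}\cdot\frac{\operatorname{tr}S(Gm_1)}{\operatorname{tr}S(m_0)}.$$

Here $W(Gm_1)\ge m_1$. By (9) and (14),
$$\operatorname{tr}S(m_0)\le9\delta_j^2W(m_0)\le C_\varepsilon\sqrt{m_0}.$$
The first $\lceil m_1/2\rceil$ pairs exist, because $r_{m_1}>0$ implies $m_1<n$. Their points have weight $1$ at $t=Gm_1$, and each pair contributes at least $r_{m_1}^2/2$ to the trace. By (12),
$$\operatorname{spr}A\ge\operatorname{tr}S(Gm_1)\ge\tfrac14m_1r_{m_1}^2\ge\tfrac14\sqrt{m_1}\,N^{-\varepsilon^2/2}.$$
Since $m_1\ge\delta_j^{-4}$, this proves the claim about the spread. It also gives
$$\frac{\det M(Gm_1)}{\det M(m_0)}\ge C_\varepsilon^{-1}\Big(\frac{m_1}{m_0}\Big)^{3/2}N^{-\varepsilon^2/2}.$$

By (10), $0\le\log(m_1/m_0)\le\varepsilon\log N+C$. The right-hand side of (15) is thus at most
$$\big(d-\tfrac12+2\varepsilon\big)\varepsilon\log N+\tfrac12\varepsilon^2\log N+(d+1)\log G+C_\varepsilon.$$
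Dividing by $\log G=(1-\varepsilon)\log\log N$, we obtain for large $N$
$$\sum_{m_0<i\le m_1}\lambda_i^*\le\big(d-\tfrac12+C\varepsilon\big)\varepsilon\Lambda. \tag{16}$$

**Step 4: the bias terms.** By (6), (11) and (14),
$$U_i\le\lambda_i^*\Big(1+b+\frac{2G}{\varepsilon}\,i\,r_i^4\Big). \tag{17}$$
Let $a$ be a power of two. For $a\le i<2a$ we have $\lambda_i^*\le\lambda_i(2a)$ and $w_i(2a)=1$, so these $\lambda_i^*$ sum to at most $d+1$. In the same range,
$$i\,r_i^4\le2a\,r_a^4\le4\sum_{a/2<k\le a}r_k^4.$$
Summing over $a$ gives $\sum_i\lambda_i^*\,i\,r_i^4\le4(d+1)b$.

Now sum (17) over $m_0<i\le m_1$, and use (16) and $b\le CH_A$. Since $G/\varepsilon\le\varepsilon\Lambda$ for large $N$, this gives (13). ∎

**Lemma 4.2** *The number of active groups is at most $\big(\frac1{2\varepsilon}+C\big)R(X)$.*

*Proof:* A given anchor belongs to $Z_{j+1}\setminus Z_{j-1}$ for at most two values of $j$. By Lemma 3.4, there are therefore at most $2|Z|\le CR(X)$ groups $(j,z)$ with $z\notin Z_{j-1}$.

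For the other groups, fix $j$ and put $\rho=\delta_{j-1}/2$. The open balls of radius $\rho$ around the points of $Z_{j-1}$ are disjoint. The group $(j,z)$ lies within $3\delta_j\le\rho/2$ of $z$. If it is active, Lemma 4.1 shows that Lemma 3.3(b) applies with
$$\kappa\ge c\,\delta_{j-1}^2\delta_j^{-2}N^{-\varepsilon^2/2}=cN^{(\varepsilon-\varepsilon^2)/2}\ge1/\varepsilon.$$
Its ball then contributes at least $2/(1+\varepsilon)$ to $R(X)$. Hence there are at most $(1+\varepsilon)R(X)/2$ such groups for each of the $Q+1$ values of $j$. ∎

Summing (13) over all groups, and using Lemmas 3.4 and 4.2, we get
$$U(X)\le\Big[\big(d-\tfrac12+C\varepsilon\big)\big(\tfrac12+C\varepsilon\big)\Lambda+C\varepsilon\Lambda+C_\varepsilon\Big]R(X)$$
uniformly in $X$. Letting first $N\to\infty$ and then $\varepsilon\to0$ proves the upper bound in Theorem 3.1.

**Remark.** The proof explains the constant. A local affine model has $d+1$ parameters. Across an active group, the information about the level grows with exponent $1$, and that about one slope with exponent at least $1/2$. This leaves $d-\frac12$ in (16). Each such group also costs the minimax estimator two degrees of freedom, which gives $(d-\frac12)/2$.

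## 5 An Example

We now construct designs that attain the bound. For large $N$, let
$$\omega=\big\lceil\sqrt{\log\log N}\,\big\rceil,\qquad \beta=\frac1{\log N},\qquad K=\big\lceil\omega^{d^2}(\log N)^{1/(4d-2)}\big\rceil.$$
Put $\theta_l=\omega^l$ for $1\le l<d$, and $\theta_d=K$. With a small $\eta>0$ to be chosen below, define
$$p_j=\Big(\eta(\theta_1/K^2)^j,\ \dots,\ \eta(\theta_{d-1}/K^2)^j,\ t_j\Big),\qquad t_j=\beta^{1/4}(\theta_d/K^2)^j=\beta^{1/4}K^{-j}.$$
Let $J$ be the largest integer with $2\omega K^{4J}\le N$. Then
$$J=(1+o(1))\frac{\log N}{4\log K}=\big(d-\tfrac12+o(1)\big)\Lambda. \tag{18}$$

For $a=0,\dots,\omega-1$, let $o_a=(0,\dots,0,a/\omega^2)$. *Chain* $a$ consists of the sites $o_a+p_j$, $j=1,\dots,J$, with $n_j=K^{4j}$ observations at site $j$. This uses at most $N$ observations. The rest are placed at the origin and counted as part of chain $0$. We take $\eta\le1/N$, so the diameter of the design tends to zero.

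### 5.1 The minimax risk

Consider the functions that are affine in the last coordinate on each chain separately, plus one linear function of the first $d-1$ coordinates common to all chains. Their values on the design form a space of dimension at most $2\omega+d-1$. Let $\Pi$ be the orthogonal projection onto this space.

Given $f\in\mathcal F_L$, expand it to first order around $o_a$ on chain $a$. Then replace the first $d-1$ components of $\nabla f(o_a)$ by those of $\nabla f(0)$. The result belongs to the space, and the residual $\xi$ satisfies $|\xi_k|\le\bar\xi_k$, where $\bar\xi_k=t_j^2+C\eta$ at site $j$ and $\bar\xi_k=0$ at the origin.

Since $n_jt_j^4=\beta$, we can choose $\eta$ so small that
$$\sum_k\bar\xi_k^2\le2\omega J\beta=o(1).$$
The linear estimate $(\Pi y)_i$ has variance $\Pi_{ii}$, and its squared bias satisfies
$$\big((\Pi\xi)_i-\xi_i\big)^2\le2\Pi_{ii}\sum_k\bar\xi_k^2+2\bar\xi_i^2.$$
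These bounds do not depend on $f$. Summing over $i$ gives
$$R(X)\le(2\omega+d-1)(1+o(1))=(2+o(1))\,\omega. \tag{19}$$

### 5.2 The variance of the QP estimator

Fix a site $x_0=o_a+p_j$ with $j\ge d$, and let $\alpha$ be the QP weights there. Comparison with the average at that site gives
$$\sum_k\alpha_k^2\le\frac1{n_j},\qquad \sum_k|\alpha_k|\,|x_k-x_0|^2\le\frac1{\sqrt{n_j}}. \tag{20}$$
We show that (20) forces the weights at $x_0$ to sum to nearly $1$.

Let $c_l=\prod_{m\ne l}\theta_m/(\theta_m-\theta_l)$ be the Lagrange weights for evaluation at zero. Then $\sum_lc_l=1$, and $\sum_lc_l\theta_l^q=0$ for $1\le q\le d-1$. Consecutive $\theta_l$ have ratio at least $2$, so $|c_l|\le2^d\prod_{m<l}(\theta_m/\theta_l)$. In particular,
$$|c_l|\le C,\qquad \sum_l|c_l|\theta_l^d\le C\omega^{d^2-d}K. \tag{21}$$
With superscripts denoting coordinates, define the affine function
$$\ell(x)=\sum_{l=1}^dc_l\frac{(x-o_a)^{(l)}}{p_j^{(l)}}.$$
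On chain $a$ it takes the values
$$\ell(o_a+p_{j+q})=K^{-2q}\sum_lc_l\theta_l^q.$$
Thus $\ell(x_0)=1$, and $\ell$ vanishes at $o_a$ and at the sites with $1\le q\le d-1$. By (3),
$$\sum_k\alpha_k\ell(x_k)=1. \tag{22}$$
The remaining observations are of three kinds.

1. *Earlier sites of chain $a$, with $q<0$.* Since every $\theta_l\ge\omega$, these observations satisfy
$$\sum\ell(x_k)^2\le n_j\sum_{q<0}\Big(\sum_lc_l\theta_l^q\Big)^2\le Cn_j/\omega^2.$$
By the first inequality in (20), their contribution to (22) is at most $C/\omega$ in absolute value.

2. *Later sites of chain $a$, with $q\ge d$.* By (21), $\theta_l\le K^2$, and the choice of $K$,
$$|\ell(x_k)|\le C\omega^{d^2-d}K^{1-2d}\le C\sqrt\beta/\omega.$$
Also $|x_k-x_0|^2\ge t_j^2/4=\frac14\sqrt{\beta/n_j}$. Hence
$$|\ell(x_k)|\le\frac{C\sqrt{n_j}}{\omega}\,|x_k-x_0|^2. \tag{23}$$

3. *Other chains.* Here $|x_k-x_0|\ge1/(2\omega^2)$ for large $N$, and
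$$|\ell(x_k)|\le C\big(t_j^{-1}+K^{2j-2}\big)=C\sqrt{n_j}\,\big(\beta^{-1/4}K^{-j}+K^{-2}\big).$$
Since $j\ge d$, the last bracket is at most $2(\log N)^{-1/(8d-4)}$. As $\omega$ grows more slowly than any power of $\log N$, (23) holds here too.

By (23) and the second inequality in (20), the last two kinds contribute at most $C/\omega$ to (22) in absolute value. The $n_j$ weights at $x_0$ therefore sum to at least $1-C/\omega$, and so
$$\sum_k\alpha_k^2\ge\frac{(1-C/\omega)^2}{n_j}.$$

The site occurs $n_j$ times in the design, so it contributes at least $(1-C/\omega)^2$ to $V(X)$. There are $\omega(J-d+1)$ such sites. With (18) and (19), we obtain
$$\frac{V(X)}{R(X)}\ge(1-o(1))\frac J2=\Big(\frac{2d-1}4-o(1)\Big)\Lambda.$$
This completes the proof of Theorem 3.1. ∎

## 6 Extensions

### 6.1 Moving the point of expansion

The loss comes from always expanding $f$ around $x_0$. Under (3), an expansion around any point $z$ gives the equally valid MSE bound
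$$\Big(\sum_k|\alpha_k|\,|x_k-z|^2+|x_0-z|^2\Big)^2+\sum_k\alpha_k^2. \tag{24}$$
Minimizing (24) subject to (3) is a QP of the same size as before.

**Theorem 6.1** *Let $\tilde U_i$ be the minimum of (24) subject to (3), with $x_0=x_i$ and $z$ an anchor nearest to $x_i$. For every design,*
$$\sum_i\tilde U_i\le17(48d+80)\,R(X).$$

*Proof:* Let $A$ be the set of indices that use the anchor $z$, and put $b=\sum_A|x_k-z|^4\le16H_A$. The weights of Lemma 3.2 with $w_k=1$ give
$$\tilde U_i\le\lambda_i+2\lambda_ib+2|x_i-z|^4.$$
The sum over $A$ is at most $d+1+(2d+4)b$. Summing over the anchors gives at most $(d+1)|Z|+32(d+2)H$. Now apply Lemma 3.4. ∎

At each point one may use whichever of the two programs has the smaller value. The guarantee is then nowhere worse than that of [1].

### 6.2 Regular designs

The original QP has a bounded ratio on designs without strong local concentration.

**Theorem 6.2** *If $\nu_i(h_i)\le D\,\nu_i(h_i/4)$ for all $i$, then $U(X)\le CD\,R(X)$.*

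*Proof:* Inclusion of balls in (8) gives $|h_i-h_k|\le|x_i-x_k|$. Repeat the selection of anchors with $h_i/2$ in place of $2h_i$. The closed balls of radius $h_k/4$ around the selected points $x_k$ are disjoint. Each contains at least $h_k^{-4}/D$ points, all with bandwidth at least $3h_k/4$. Thus at most $4DH$ points are selected.

Assign each $x_i$ to a selected $x_k$ with $h_k\le h_i$ and $|x_i-x_k|\le h_i/2$. Then $h_i\le2h_k$. The points assigned to $x_k$ have diameter at most $2h_k$, and by Lemma 3.4(c) there are at most $Ch_k^{-4}$ of them. By (7), they contribute at most $C$ to $U(X)$. Lemma 3.4(a) finishes the proof. ∎

For example, equidistant designs on an interval satisfy the condition with $D=8$.

### 6.3 More smoothness

Let $p\ge1$ be an integer and $s=p+1$. Consider functions whose $p$th derivative is Lipschitz in operator norm with constant $s!$, so that the Taylor remainder is at most $|x-x_0|^s$. The corresponding QP requires the weights to reproduce polynomials of degree at most $p$, and has $|x_k-x_0|^s$ in its bias term. Define $R$, $U$ and $V$ accordingly.

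**Theorem 6.3** *For fixed $d\ge1$ and $p\ge1$, both $\sup_XU(X)/R(X)$ and $\sup_XV(X)/R(X)$ are of exact order $\log N/\log\log N$.*

*Proof:* Constants may now depend on $p$. Replace the exponent $4$ by $2s$ in (8). Lemma 3.2 holds with exponent $2s$, with $\varphi$ a basis for the polynomials restricted to $A$, and with $d+1$ replaced by a constant. The proof of Lemma 3.4, with a smooth bump of height $ch_i^s$, gives $H\le CR(X)$ and $|Z|\le CH$.

For the upper bound, let $B^{2s}=\sqrt{\log N}$. Group the indices by their nearest anchor and by the interval $(B^{-j-1},B^{-j}]$ containing $h_i$. There are at most $(2\Lambda+1)|Z|$ groups, and each satisfies $|A|(\operatorname{diam}A)^{2s}\le(4B)^{2s}H_A$. Hence
$$U(X)\le C\big(\Lambda|Z|+\sqrt{\log N}\,H\big)\le C\Lambda R(X).$$

For the lower bound, take $K=\lceil\log N\rceil$ and $\beta=1/\log N$. On one coordinate axis, place $n_j=K^{2sj}$ observations at $t_j=\beta^{1/(2s)}K^{-j}$ for $j=1,\dots,J$, with $J$ as large as possible. Put the rest at the origin. Then $J=(1+o(1))\Lambda/(2s)$ and $\sum_jn_jt_j^{2s}=J\beta\to0$. Projection onto polynomials of degree at most $p$ in $t$ gives $R(X)\le s+o(1)$, as in Section 5.1.

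At $t_j$, the QP weights satisfy (20) with exponent $s$, and (22) with $\ell(t)=t/t_j$. The earlier sites have $\sum\ell(x_k)^2\le Cn_j/K^2$, since $s\ge2$, and contribute $O(1/K)$ to (22). The later sites have $|\ell|\le1/K$ and distance at least $t_j/2$, and contribute $O(1/(K\sqrt\beta))$. Both bounds tend to zero, so $V(X)\ge(1-o(1))J$. ∎

## 7 Conclusions

For fixed designs with equal noise variances, and with errors summed over the design points, the QP approach has the following properties:

- Over $\mathcal F_L$ and for fixed $d$, its guaranteed error exceeds the summed linear minimax risk by at most the factor $\big(\frac{2d-1}4+o(1)\big)\log N/\log\log N$, however the points are placed.
- This factor, including its constant, is attained by the actual error of the estimator. No bound independent of $N$ is possible, even for scalar regressors.
- The factor is bounded on designs satisfying the condition of Theorem 6.2. It becomes bounded on all designs when the expansion is made around the nearest anchor.

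The extremal designs are very uneven and the factor grows slowly, so the result does not conflict with the small gaps observed in [1]. The sharp constant for $p\ge2$ remains open. Prediction away from the design points, and regressors that depend on past noise, are not covered.
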